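# The number of Fourier transforms needed for inverse dimension reduction with normal predictors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Fourier transform inverse regression replaces the slices of the response by $t$ frequencies. We ask how large $t$ must be to keep the consistency of the estimator that averages over all frequencies of a normal law. The predictors are normal, the dimensions and the law of the response are fixed, and the regression may change with the sample size $n$. We find a threshold $T_n$. It is $\log\log n/\log\log\log n$ for a bounded response with density bounded below on a ball, $(\log n)^{q/2}$ for a $q$-variate normal response, and $(n\log n)^{q/(q+2\alpha)}$ for a $q$-variate Student response with $\alpha>4q$ degrees of freedom. If $t/T_n\to\infty$, one explicit frequency distribution attains the error bound of the infinite-frequency estimator. If $t/T_n\to0$, every choice of frequencies and weights made independently of the data fails. There are then single-index models on which the infinite-frequency estimator is consistent, while the $t$-frequency estimator is asymptotically a uniformly random direction.

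**KEYWORDS** Central subspace; Fourier transform; Inverse regression; Lower bound; Superoscillation

## 1. Introduction

Sufficient dimension reduction (Li 1991; Cook 1998) looks for a $p\times d$ matrix $B$ such that a response $\mathbf Y\in\mathbb R^q$ is independent of the predictor $\mathbf X\in\mathbb R^p$ given $B^{\mathrm T}\mathbf X$. The smallest such column space is the central subspace. Sliced inverse regression (Li 1991) estimates it from slice means of $\mathbf X$, so it requires a choice of slices.

The Fourier transform (FT) approach (Zhu and Zeng 2006; Zhu, Zhu and Wen 2010) avoids slicing. Its inverse regression form evaluates $\mathrm E(\mathbf X\mathrm e^{\mathrm i\omega^{\mathrm T}\mathbf Y})$ at $t$ frequencies $\omega$ drawn from a normal law. Zhu, Zhu and Wen (2010) tied $t$ to the sample size. Weng and Yin (2018) showed that finitely many frequencies span the inverse regression space of any one model. They also found in simulations that the estimate stabilises as $t$ grows, and recommended $t=50$. Their result is about spans and does not control the strength of the retained signal. It leaves open how many well-chosen frequencies can stand in for infinitely many, uniformly over models.

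The closest quantitative work is on random Fourier features (Rahimi and Recht 2007). Avron et al. (2017) proved that normal frequencies can be wasteful for approximating a Gaussian kernel. They, Bach (2017), and Erdélyi, Musco and Musco (2020) obtained better counts from leverage scores. Those guarantees cover all directions of the kernel at once. At resolution $1/n$ they therefore need at least of the order of the number of kernel eigenvalues above $1/n$. That number has order $(\log n)^q$ for normal data (Rasmussen and Williams 2006, Section 4.3) and $\log n/\log\log n$ for uniform data on an interval (Widom 1964). In two-sample testing, Chwialkowski et al. (2015) and Choi and Kim (2024) showed that a fixed number of random frequencies misses some alternatives. Choi and Kim also gave sufficient growth rates. These works do not determine the smallest number over all frequency distributions for the present problem.

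We determine its order for normal predictors and three classes of response densities. Our contributions are as follows. (A). We give one frequency distribution for which any $t$ with $t/T_n\to\infty$ suffices, in any fixed structural dimension. For a normal response, $T_n$ is the square root of the eigenvalue count above. For a bounded response it is $\log\log n/\log\log\log n$. (B). We show that no frequencies and weights chosen independently of the data suffice when $t/T_n\to0$. For polynomial tails this requires a tail index above $4q$. (C). We show that, in the classes covered by (B), normal frequencies need at least $n^{c/\log\log n}$ draws. They are therefore far from optimal for light-tailed responses.

Section 2 describes the estimator and gives the upper bound. Section 3 gives the lower bounds, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. Methodology

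### 2.1. Estimation method

Fix $p>d\ge1$, $q\ge1$ and a density $f$ on $\mathbb R^q$. A *model* is a joint law such that $\mathbf X\sim N(0,I_p)$, $\mathbf Y$ has density $f$, and $\mathbf Y\perp\!\!\!\perp\mathbf X\mid B^{\mathrm T}\mathbf X$ for some $p\times d$ matrix $B$ with orthonormal columns. We observe $n$ independent pairs $(\mathbf x_k,\mathbf y_k)$ from a model that may depend on $n$.

Let $\hat{\mathbf z}_k=\hat\Sigma^{-1/2}(\mathbf x_k-\bar{\mathbf x})$, where $\hat\Sigma$ is the sample covariance matrix, and put
$$\psi(\omega)=\mathrm E(\mathbf X\mathrm e^{\mathrm i\omega^{\mathrm T}\mathbf Y}),\qquad \hat\psi(\omega)=\frac1n\sum_{k=1}^n\hat{\mathbf z}_k\mathrm e^{\mathrm i\omega^{\mathrm T}\mathbf y_k}.$$
For a probability measure $\rho$ on $\mathbb R^q\setminus\{0\}$, the kernel matrices are
$$V(\rho)=\int\mathrm{Re}(\psi\psi^*)\,\mathrm d\rho,\qquad \hat V(\rho)=\int\mathrm{Re}(\hat\psi\hat\psi^*)\,\mathrm d\rho .$$
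The range of $V(\rho)$ lies in $\mathcal S=\mathrm{Span}(B)$. The estimate $\hat{\mathcal S}(\rho)$ is $\hat\Sigma^{-1/2}$ times the span of the $d$ leading eigenvectors of $\hat V(\rho)$. Its error $\Delta(\rho)$ is the spectral norm of the difference between the projections onto $\hat{\mathcal S}(\rho)$ and $\mathcal S$.

A *rule* is a sequence of possibly random measures $\rho_n$, independent of the data. It *uses $t_n$ frequencies* if $\rho_n$ is supported on at most $t_n$ points. A rule may depend on $f$, but not otherwise on the model.

Let $\nu=N(0,\sigma^2I_q)$ with any fixed $\sigma>0$. Weng and Yin (2018) use the empirical measure of $t$ draws from $\nu$, with $\sigma^2=0.1\pi^2/\mathrm E(\mathbf Y^{\mathrm T}\mathbf Y)$. As $t\to\infty$ their normalised kernel matrix tends to $\hat V(\nu)$. We take $\hat{\mathcal S}(\nu)$ as the benchmark, and write $\lambda_n$ for the $d$th largest eigenvalue of $V(\nu)$.

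**Proposition 2.1:**

(1) *For any rule, let $\lambda(\rho_n)$ be the $d$th largest eigenvalue of $V(\rho_n)$. Then $\{n\lambda(\rho_n)\}^{1/2}\Delta(\rho_n)=O_p(1)$. In particular, $\Delta(\nu)=O_p\{(n\lambda_n)^{-1/2}\}$.*

(2) *If $d=1$, then $\hat{\mathcal S}(\nu)$ is consistent if and only if $n\lambda_n\to\infty$.*

We therefore look for rules that are consistent along every sequence of models with $n\lambda_n\to\infty$.

### 2.2. Number and distribution of the frequencies

We consider three classes of response densities. The $c_j$ and $\alpha$ are positive constants.

| Class | Condition on $f$ | Threshold $T_n$ |
|---|---|---|
| (B) | bounded support, and $f\ge c_1$ on some ball | $\log\log n/\log\log\log n$ |
| (E) | $c_1\mathrm e^{-c_2\lvert y\rvert^\alpha}\le f(y)\le c_3\mathrm e^{-c_4\lvert y\rvert^\alpha}$ | $(\log n)^{q/\alpha}$ |
| (P) | $c_1\le(1+\lvert y\rvert)^{q+\alpha}f(y)\le c_2$ | $(n\log n)^{q/(q+2\alpha)}$ |

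Class (E) with $\alpha=2$ contains every nondegenerate normal law. Class (P) contains the Student law with $\alpha$ degrees of freedom.

Let $w_n$ be the equal mixture of the two probability densities on $\mathbb R^q$ proportional to
$$(1+|\omega|)^{-2q}\qquad\text{and}\qquad(1+|\omega|)^{-q}\,1\{|\omega|\le2\log n\}.$$

**Proposition 2.2:** *Let $f$ belong to (B), (E) or (P), and suppose that $t_n/T_n\to\infty$. Let $\rho_n$ be the empirical measure of $t_n$ independent draws from $w_n$. Then, along every sequence of models with $n\lambda_n\to\infty$,*
$$\Delta(\rho_n)=O_p\{(n\lambda_n)^{-1/2}\}.$$

The density $w_n$ involves neither $f$ nor $\sigma$, and $T_n$ does not involve $\sigma$. One rule thus attains the benchmark's bound for every fixed $\sigma$.

### 2.3. Algorithm

Only the first step differs from the algorithm of Weng and Yin (2018).

1. Draw $\omega_1,\ldots,\omega_t$ independently, each with a uniform direction. For each radius, toss a fair coin. Use the density proportional to $r^{q-1}(1+r)^{-2q}$ on $(0,\infty)$ for heads, and to $r^{q-1}(1+r)^{-q}$ on $(0,2\log n)$ for tails.
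2. Standardise the predictors and compute $\hat V=t^{-1}\sum_j\mathrm{Re}\{\hat\psi(\omega_j)\hat\psi(\omega_j)^*\}$.
3. Multiply the $d$ leading eigenvectors of $\hat V$ by $\hat\Sigma^{-1/2}$.

## 3. Lower bounds

We say that a rule *breaks down* if there is a sequence of models with $d=1$ and $n\lambda_n\to\infty$ along which $\hat{\mathcal S}(\rho_n)$ converges in distribution to a uniformly random line in $\mathbb R^p$. The benchmark is consistent along such a sequence. The models are nonrandom, so they are fixed before the frequencies are drawn.

**Proposition 3.1:**

(1) *Suppose that $\mathrm E|\mathbf Y|^4<\infty$ and that $f$ is bounded away from zero on some ball. Every rule that uses $o(\log\log n/\log\log\log n)$ frequencies breaks down.*

(2) *Suppose that $f$ belongs to (E), or to (P) with $\alpha>4q$. Every rule that uses $o(T_n)$ frequencies breaks down.*

Together with Proposition 2.2, this shows that $T_n$ is the threshold in (B), in (E), and in (P) with $\alpha>4q$. Part 1 also excludes a bounded number of frequencies for every response with a continuous density and four moments.

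The examples for Part 2 are wave packets. An inverse regression curve that oscillates over a region of radius $A$ has a transform concentrated on balls of radius $1/A$. About $A^q$ frequencies are needed to find them.

For a bounded response, this argument gives only a constant. Part 1 instead uses superoscillation (Berry 1994). The transform of a compactly supported function can have an arbitrarily narrow peak, provided that it is large on a distant annulus. A rule must hit the peak or the annulus, and there are about $\log\log n/\log\log\log n$ disjoint places to put the annulus. The proof of Proposition 2.2 uses a converse: a narrow peak forces large values on a set of substantial logarithmic measure. The second component of $w_n$ is designed to find that set.

Normal frequencies rarely reach far from the origin, a weakness identified by Avron et al. (2017) in kernel approximation. Here it has the following consequence.

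**Proposition 3.2:** *Under the conditions on $f$ in Proposition 3.1(1), there is $c>0$ such that the empirical measure of $t_n$ independent draws from $\nu$ breaks down whenever $t_n\le n^{c/\log\log n}$.*

## 4. Discussion

For bounded and normal responses, our results support the view of Weng and Yin (2018) that $t$ can be far smaller than $n$. To reach the smallest order, however, the normal frequency law must be replaced, and $t$ cannot remain bounded.

The lower bounds use weak signals that change with $n$. They do not conflict with results or simulations for a fixed model. They concern the eigenvector estimator, and do not cover frequencies selected from the data or the estimated weight matrices of Weng and Yin (2022). We have not settled the case in which $t_n/T_n$ tends to a positive constant, nor the lower bound in class (P) with $\alpha\le4q$.

## Appendix

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$, the model or the frequencies. Write $\mathcal Fg(\omega)=\int g(y)\mathrm e^{\mathrm i\omega^{\mathrm T}y}\mathrm dy$ and $\chi=\mathcal Ff$.

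Given $\rho$, regard $\mathcal H=L^2(\rho;\mathbb C)$ as a real Hilbert space. Let $e_y\in\mathcal H$ be the function $\omega\mapsto\mathrm e^{\mathrm i\omega^{\mathrm T}y}-\chi(\omega)$. Let $\Gamma$ and $\hat\Gamma$ be the covariance operator of $e_{\mathbf Y}$ and its sample version, with operator norms $\kappa$ and $\hat\kappa$. Put $\tau=(\mathrm E\|e_{\mathbf Y}\|^4)^{1/2}$, so that $\kappa\le\tau\le4$.

For a real variable $D$ with mean zero, sampled together with $\mathbf Y$, put $\xi(D)=n^{-1}\sum_k(D_k-\bar D)e_{\mathbf y_k}$. The variance formula for a sample mean and the Cauchy–Schwarz inequality give, conditionally on $\rho$,
$$\mathrm E\|\xi(D)-\mathrm E(De_{\mathbf Y})\|\le2(\mathrm ED^4)^{1/4}(\tau/n)^{1/2},\qquad \mathrm E|\hat\kappa-\kappa|\le2\tau n^{-1/2}.\tag{A1}$$
If $G$ is the Gram matrix of $\xi(X_1),\ldots,\xi(X_p)$, then
$$\hat V(\rho)=\hat\Sigma^{-1/2}G\hat\Sigma^{-1/2},\qquad\hat\Sigma=I+O_p(n^{-1/2}).\tag{A2}$$
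If $D$ is standard normal and independent of $\mathbf Y$, then $\xi(D)$ is centred Gaussian with covariance $\hat\Gamma/n$, given the responses and $\rho$.

**Proof of Proposition 2.1:** (1) Let $\Psi,\hat\Psi:\mathcal H\to\mathbb R^p$ have the coordinates of $\psi,\hat\psi$ as rows. Then $V=\Psi\Psi^*$ and $\hat V=\hat\Psi\hat\Psi^*$. By (A1) and (A2), $\|\hat\Psi-\Psi\|=O_p(n^{-1/2})$.

Let $\hat P$ project onto the $d$ leading eigenvectors of $\hat V$. Since $\Psi$ has rank at most $d$, we have $\|(I-\hat P)\hat\Psi\|\le\|\hat\Psi-\Psi\|$. Hence
$$\lambda(\rho_n)^{1/2}\|(I-\hat P)B\|\le\|(I-\hat P)\Psi\|\le2\|\hat\Psi-\Psi\|.$$
Multiplication by $\hat\Sigma^{-1/2}$ moves the subspace by $O_p(n^{-1/2})$.

(2) Sufficiency follows from (1). For necessity, take $B$ to be the first coordinate vector and suppose that $n\lambda_n$ is bounded along a subsequence. There $nG=O_p(1)$ and $n(\hat V-G)=o_p(1)$. Given the responses and the first predictor, $nG_{22}$ stochastically dominates $\hat\kappa$ times a chi-square variable with one degree of freedom. Also $\hat\kappa\to\kappa>0$ in probability.

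Thus $\hat V_{22}>2\hat V_{11}$ with probability bounded away from zero. On that event, the squared first coordinate of the leading unit eigenvector is at most $\hat V_{11}/\hat V_{22}<1/2$. ■

The next lemma is a form of Beurling's (1933) minimum modulus estimate. We include a proof.

**Lemma A.1:** *Let $0<\delta<S$ and $A,L>0$. Let $F$ be entire, with $\log|F(z)|\le A(S+|z|)$ and $\log|F(0)|\ge L$. Then*
$$\int_\delta^S1\{\max(|F(s)|,|F(-s)|)>1\}\,\frac{\mathrm ds}s\ \ge\ \log\frac L{5A\delta}.$$

**Proof:** Let $K$ be the closed set of $s\in[\delta,S]$ at which the indicator vanishes. For $z\notin K\cup(-K)$, define
$$\Phi(z)=\exp\Big(-\int_K\frac{s\,\mathrm ds}{s^2-z^2}\Big).$$
The substitution $x=s^2$ shows that the exponent has imaginary part at most $\pi/2$ in modulus. So $\mathrm{Re}\,\Phi$ is harmonic and nonnegative. On $|z|=\sqrt2S$ the exponent has modulus at most $1/2$, and hence $\mathrm{Re}\,\Phi\ge\mathrm e^{-1/2}\cos(1/2)>1/2$.

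The subharmonic function $\log|F|-5AS\,\mathrm{Re}\,\Phi$ therefore has nonpositive upper limit at each boundary point of $\{|z|<\sqrt2S\}\setminus(K\cup-K)$. The maximum principle at $z=0$ gives $L\le5AS\exp(-\int_K\mathrm ds/s)$, which is the assertion. ■

**Lemma A.2:** *Let $A\ge1$, $T\ge1$, $\lambda\ge1/n$ and $H=(10A)^q+\log\log n$. Let $\phi$ be the Fourier transform of a signed measure on $\{|y|\le A\}$ with total variation at most one. If $\int|\phi|^2\mathrm d\nu\ge\lambda$, then*
$$\int\min(|\phi|^2,T\lambda)\,w_n\,\mathrm d\omega\ \ge\ c\lambda\min\Big(1,\ \frac TH\log\frac{H^{1/q}}{5A}\Big).$$

**Proof:** Suppose first that $|\phi(\omega)|^2\le T\lambda\exp\{2+|\omega|^2/(4\sigma^2)\}$ for all $\omega$. Then the integrand is at least $|\phi|^2\exp\{-2-|\omega|^2/(4\sigma^2)\}w_n$. This is at least $c|\phi|^2$ times the density of $\nu$, so the integral is at least $c\lambda$.

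Otherwise the inequality fails at some $\omega_0$. Put
$$R=|\omega_0|,\qquad L=1+R^2/(8\sigma^2),\qquad S=\log n,\qquad\delta=LH^{-1/q}.$$
Since $|\phi|\le1$ and $T\lambda\ge1/n$, we have $L\le S/2$. Hence $\delta<S$ and $R\le S$. For each unit vector $\theta$, the function $F(z)=(T\lambda)^{-1/2}\phi(\omega_0+z\theta)$ satisfies the hypotheses of Lemma A.1.

We claim that $w_n(\omega)\ge c/(Hs^q)$ whenever $s=|\omega-\omega_0|\in[\delta,S]$.

- If $s\le1+R$, the first component of $w_n$ gives $w_n\ge c(1+R)^{-2q}\ge cL^{-q}=c/(H\delta^q)\ge c/(Hs^q)$.
- If $s>1+R$, then $1+|\omega|\le2s$ and $|\omega|\le2\log n$. The second component gives $w_n\ge c/(s^q\log\log n)\ge c/(Hs^q)$.

Integrating in polar coordinates about $\omega_0$ and applying Lemma A.1 on each line, we obtain
$$\int1\{|\phi|^2>T\lambda\}\,w_n\,\mathrm d\omega\ \ge\ \frac cH\log\frac L{5A\delta}=\frac cH\log\frac{H^{1/q}}{5A}.$$
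Multiplying by $T\lambda$ completes the proof. ■

**Proof of Proposition 2.2:** *Truncation.* In (B), let $A\ge1$ be a bound for $|\mathbf Y|$. In (E), let $A=C(\log n)^{1/\alpha}$ with $C$ large. In (P), let $A=(n\log n)^{1/(q+2\alpha)}$. In each case, with $H$ as in Lemma A.2,
$$\frac{T_n}H\log\frac{H^{1/q}}{5A}\ge c.\tag{A3}$$
Let $\psi_0(\omega)=\mathrm E(B^{\mathrm T}\mathbf X\mathrm e^{\mathrm i\omega^{\mathrm T}\mathbf Y}1\{|\mathbf Y|\le A\})$ and $V_0(\rho)=\int\mathrm{Re}(\psi_0\psi_0^*)\,\mathrm d\rho$. In (B), $\psi_0=B^{\mathrm T}\psi$.

In the other classes, put $P_A=P(|\mathbf Y|>A)$. Normality gives $\mathrm E(|\mathbf X|^21\{|\mathbf Y|>A\})\le CP_A\log(\mathrm e/P_A)$. By Plancherel's theorem and Jensen's inequality,
$$\int|B^{\mathrm T}\psi-\psi_0|^2\mathrm d\omega\le C\sup_{|y|>A}f(y)\;P_A\log(\mathrm e/P_A)\le C/n .$$
Both $w_n$ and the density of $\nu$ are uniformly bounded. Weyl's inequality for singular values therefore gives
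$$\lambda_{\min}\{V_0(\nu)\}^{1/2}=\lambda_n^{1/2}+O(n^{-1/2}),\qquad \lambda(\rho_n)^{1/2}=\lambda_{\min}\{V_0(\rho_n)\}^{1/2}+O_p(n^{-1/2}).\tag{A4}$$
Put $\lambda=\lambda_n/2$. For every unit $v\in\mathbb R^d$, Lemma A.2 applies to $\phi=v^{\mathrm T}\psi_0$ with $T=T_n$. By (A3), the matrices $M_j=\mathrm{Re}\{\psi_0(\omega_j)\psi_0(\omega_j)^*\}/(T_n\lambda)$ satisfy
$$\mathrm E\min(v^{\mathrm T}M_jv,1)\ge c/T_n.\tag{A5}$$

*All directions at once.* We use the exchangeability of leverage scores, as in Mourtada (2022). Write $t=t_n$, draw one extra frequency, and let $N_j=I+M_1+\cdots+M_j$. Let $s\ge1$ be the smallest eigenvalue of $N_t$, with unit eigenvector $v$, and let $x=v^{\mathrm T}M_{t+1}v$. The Rayleigh quotient at $v$ gives
$$\mathrm{tr}(N_{t+1}^{-1}M_{t+1})\ge\frac x{s+x}\ge\frac{\min(x,1)}{2s}.$$
By exchangeability, the left side has mean at most $d/(t+1)$. Since $(s,v)$ is independent of $M_{t+1}$, (A5) yields $\mathrm E(1/s)\le CT_n/t$.

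Thus $s\to\infty$ in probability and $t/(T_ns)=O_p(1)$. As $\lambda_{\min}\{V_0(\rho_n)\}=(s-1)T_n\lambda/t$, (A4) gives $\lambda_n/\lambda(\rho_n)=O_p(1)$. Proposition 2.1(1) completes the proof. ■

For the lower bounds, we first turn a function into a model.

**Lemma A.3:** *Let $g$ be real and integrable with $\int g=0$. In each case below there is a triple $(U,U',\mathbf Y)$ such that $U$ and $U'$ are standard normal, $\mathbf Y$ has density $f$, $U'$ is independent of $\mathbf Y$, and $\mathrm E(U\mathrm e^{\mathrm i\omega^{\mathrm T}\mathbf Y})=\mathcal Fg(\omega)$.*

(i) *If $|g|\le f/2$, we can take $P(U\ne U')\le\int|g|$.*

(ii) *If $g$ vanishes off a set $K$ and $|g|\le zf$, where $P(|U|>z)=P(\mathbf Y\in K)$, we can take $P(U\ne U')\le2P(\mathbf Y\in K)$.*

**Proof:** In (i), set $K=\mathbb R^q$ and $z=0$. Given $\mathbf Y=y$, draw $|U|$ from the half-normal law, conditioned on $(z,\infty)$ if $y\in K$ and on $[0,z]$ otherwise. Let $m\ge\max(z,\sqrt{2/\pi})$ be the mean of the first of these laws. Give $U$ a conditionally independent sign with mean $g(y)/\{mf(y)\}$.

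Because $\int g=0$, the sign is unbiased given $|U|$. So $U$ is standard normal, and $\mathrm E(U\mid\mathbf Y)=g(\mathbf Y)/f(\mathbf Y)$. Obtain $U'$ by a maximal coupling, given $\mathbf Y$, of $U$ with $N(0,1)$. In (i), the conditional total variation distance is $|g|/(2mf)$. In (ii), it is at most one on $K$ and equals $P(\mathbf Y\in K)$ off $K$. ■

The *model generated by $g$* has $\mathbf X=(U,X_2,\ldots,X_p)^{\mathrm T}$, where $X_2,\ldots,X_p$ are independent standard normal variables, independent of the triple. It has $d=1$ and $\lambda_n=\int|\mathcal Fg|^2\mathrm d\nu$. Put
$$u(\omega)=|\omega|^2(1+|\omega|)^{-q-3}.$$

**Lemma A.4:** *Let $\mathrm E|\mathbf Y|^4<\infty$, and let $\rho_n$ use $t_n=o(\sqrt n)$ frequencies. Suppose that the models generated by $g_n$ satisfy $t_n^\gamma P(U\ne U')\to0$ for some $\gamma>4$, and that*
$$\frac{n\int|\mathcal Fg_n|^2\mathrm d\rho_n}{\int u\,\mathrm d\rho_n}\to0\quad\text{in probability}.\tag{A6}$$
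*Then $\hat{\mathcal S}(\rho_n)$ converges in distribution to a uniformly random line.*

**Proof:** We first show that
$$\int u\,\mathrm d\rho_n\le C\kappa,\qquad\tau\le Ct_n\kappa.\tag{A7}$$
A real function $h$ with $\mathrm Eh(\mathbf Y)=0$ satisfies $\|\mathrm E\{h(\mathbf Y)e_{\mathbf Y}\}\|^2\le\kappa\,\mathrm Eh(\mathbf Y)^2$. For complex $h$ the same holds with an extra factor 2.

Take $h$ to be each centred coordinate of $\mathbf Y$. The resulting vector of transforms is $\mathrm i\,\mathrm{Cov}(\mathbf Y)\omega+o(|\omega|)$. This bounds the part of $\int u\,\mathrm d\rho_n$ in a fixed neighbourhood of the origin.

Next take $h(y)=\mathrm e^{-\mathrm iz^{\mathrm T}y}-\chi(-z)$ and integrate over $z$. This gives $\int J\,\mathrm d\rho_n\le C\kappa$, where
$$J(\omega)=\int|\chi(\omega-z)-\chi(\omega)\chi(-z)|^2(1+|z|)^{-q-1}\mathrm dz .$$
The function $J$ is continuous. It is positive for $\omega\ne0$, because the integrand is positive at $z=\omega$. Since $\chi$ vanishes at infinity, integration over $z$ near $\omega$ gives $J(\omega)\ge c|\omega|^{-q-1}$ for large $|\omega|$. This proves the first inequality in (A7).

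For the second, Minkowski's inequality and the moment assumption give
$$\tau\le C\int\min(1,|\omega|^2)\,\mathrm d\rho_n\le C\int(1-|\chi|^2)\,\mathrm d\rho_n=C\,\mathrm{tr}\,\Gamma,$$
and $\Gamma$ has rank at most $2t_n$. By (A1) and (A7), $\hat\kappa/\kappa\to1$ in probability.

Let $\xi_1'=\xi(U')$ and $\xi_j'=\xi(X_j)$ for $j\ge2$, and let $G'$ be their Gram matrix. Given the responses and $\rho_n$, we can write $nG'=\sum_l\hat\kappa_lZ_lZ_l^{\mathrm T}$. Here $\hat\kappa=\hat\kappa_1\ge\hat\kappa_2\ge\cdots$ are the eigenvalues of $\hat\Gamma$, and the $Z_l$ are independent $N(0,I_p)$.

Let $a$ be a leading unit eigenvector of the sum over $l\ge2$. By interlacing, the gap between the two largest eigenvalues of $nG'$ is at least $\hat\kappa(a^{\mathrm T}Z_1)^2$, where $a^{\mathrm T}Z_1\sim N(0,1)$. By rotation invariance, the leading eigenvector of $G'$ spans a uniform line.

A symmetric perturbation rotates the leading eigenvector by an angle whose sine is at most twice the norm of the perturbation divided by the gap (Davis and Kahan 1970). It therefore suffices to prove $\|\hat V-G'\|=o_p(\kappa/n)$.

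Hölder's inequality gives $\{\mathrm E(U-U')^4\}^{1/4}\le CP(U\ne U')^{1/\gamma}=o(1/t_n)$. By (A1),
$$\xi(U)=\xi_1'+\mathcal Fg_n+\zeta,\qquad\|\zeta\|=o_p\{t_n^{-1}(\tau/n)^{1/2}\},\qquad\|\xi_j'\|=O_p\{(\tau/n)^{1/2}\}.$$
By (A7), both $\|\zeta\|\|\xi_j'\|$ and $\|\zeta\|^2$ are $o_p(\kappa/n)$. By (A6) and (A7), $\|\mathcal Fg_n\|^2=o_p(\kappa/n)$. Finally, $\langle\mathcal Fg_n,\xi_j'\rangle$ is conditionally centred normal with variance at most $\|\mathcal Fg_n\|^2\hat\kappa/n$, so it is also $o_p(\kappa/n)$.

Hence $\|G-G'\|=o_p(\kappa/n)$. By (A2) and (A7), $\|\hat V-G\|=O_p(\tau n^{-3/2})=o_p(\kappa/n)$. ■

Below, $g_n$ has parameters drawn independently of $\rho_n$, and we verify (A6) under the joint law. Fubini's theorem, applied to the ratio in (A6) truncated at one, then gives nonrandom parameter values that satisfy (A6). All other bounds hold uniformly in the parameters.

**Proof of Proposition 3.1(1):** A shift of $\mathbf Y$ does not change the kernel matrices, and a change of scale only rescales the frequencies and $\sigma$. So assume that $f\ge c$ on the unit ball.

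Let $b$ be a smooth even probability density supported in that ball, and put $W_l(\omega)=\{\mathcal Fb(\omega/l)\}^l$. Then $W_l$ is the transform of a smooth density supported in the unit ball, and
$$|W_l(\omega)|\le\min(1,Cl/|\omega|)^l,\qquad W_l(\omega)\ge1-|\omega|^2/(2l)\quad\text{for }|\omega|\le l.\tag{A8}$$

*Construction.* Let $N=\lceil\log\log n\rceil$ and $j_n=\lfloor\log\log n/(10\log N)\rfloor$. Draw $v$ uniformly from $[1,2]$ and $R$ uniformly from $\{N^{5j}:1\le j\le j_n\}$. Then $R\le\sqrt{\log n}$.

Put $k=RN^3$ and $l=RN^4$. Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, and define
$$Q(x)=\mathsf T_k\Big(1+\frac{N^{-2}-x^2}{2R^2}\Big),\qquad P(s)=Q(s-v)+Q(s+v).$$
The function $Q$ is a needle polynomial of the kind used by Kroó and Swetits (1992). Recall that $|\mathsf T_k|\le1$ on $[-1,1]$, that $\mathsf T_k(1+\epsilon)\ge\frac12(1+\sqrt{2\epsilon})^k$, and that $|\mathsf T_k(x)|\le(2|x|)^k$ for $|x|\ge1$. For $s\ge0$, these facts give
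$$\begin{aligned}
|P(s)|&\le2&&\text{if }s\le R\text{ and }|s-v|\ge1/N,\\
P(s)&\ge\mathrm e^{cN^2}&&\text{if }|s-v|\le1/(2N),\\
|P(s)|&\le2\{2\max(1,s/R)\}^{2k}&&\text{for all }s.
\end{aligned}$$
Let $\omega^{(1)}$ be the first coordinate of $\omega$, and set
$$F(\omega)=\mathrm i\,\omega^{(1)}P(|\omega|)W_l(\omega),\qquad\delta^2=n^{-1}(\log n)^{-q-4}.$$
Since $P$ is even, multiplication by $\mathrm i\omega^{(1)}P(|\omega|)$ corresponds to a real differential operator. So $\delta F=\mathcal Fg_n$ for a smooth real $g_n$ supported in the unit ball, and $\int g_n=\delta F(0)=0$.

*Size of the example.* Let $s_0=RN^5=lN$. For $s=|\omega|\ge s_0$, (A8) gives
$$|F(\omega)|\le2s(2N^5)^{2k}(C/N)^l(s_0/s)^{l-2k}\le s\,\mathrm e^{-l}(s_0/s)^{q+2}\le s^{-q-1}.$$
For $|\omega|\le s_0$ we have $|F|\le2s_0(2N^5)^{2k}$. Hence $\int|F|\le\exp(Ck\log N)=n^{o(1)}$.

Fourier inversion gives $\sup|g_n|\le n^{-1/2+o(1)}$. So Lemma A.3(i) applies, with $P(U\ne U')\le n^{-1/2+o(1)}$. Integration over the shell $\big||\omega|-v\big|\le1/(2N)$ gives
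$$n\lambda_n\ge cN^{-1}\mathrm e^{cN^2}(\log n)^{-q-4}\to\infty .$$

*The rule misses the signal.* Outside the shell $\big||\omega|-v\big|<1/N$ and the annulus $R<|\omega|<RN^5$, the bounds above give $|F|^2\le CR^{q+3}u$. Thus $n|\mathcal Fg_n|^2\le Cu/\log n$ there.

The $j_n$ possible annuli are disjoint. The probability that some frequency lies in the shell or the annulus is therefore at most $2t_n/N+t_n/j_n$, which tends to zero. This proves (A6), and Lemma A.4 applies. ■

**Proof of Proposition 3.1(2):** In (E), let $A=\{\log n/(4c_2)\}^{1/\alpha}$. In (P), let $A=\epsilon_n(n\log n)^{1/(q+2\alpha)}$, where $\epsilon_n\to0$ so slowly that $\epsilon_n\ge1/\log n$ and $t_n/A^q\to0$. In both cases, choose $L\to\infty$ with $t_n(L/A)^q\to0$.

Let $b$ now be a nonzero smooth even real function supported in $\{1/2\le|y|\le1\}$. Draw $v$ uniformly from $\{2\le|v|\le3\}$, and put
$$g_n(y)=\delta A^{-q/2}\sin(v^{\mathrm T}y)\,b(y/A),\qquad\delta^2=M/n,$$
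where $M\to\infty$ is chosen below. Then $\int g_n=0$ and
$$\mathcal Fg_n(\omega)=\frac{\delta A^{q/2}}{2\mathrm i}\big[\mathcal Fb\{A(\omega+v)\}-\mathcal Fb\{A(\omega-v)\}\big].$$
The function $\mathcal Fb$ and its gradient decay faster than any power. Integration over $|\omega-v|\le1$ gives $n\lambda_n\ge cM\to\infty$.

*The rule misses the signal.* Let $I_\omega$ indicate that $\omega$ is at distance more than $L/A$ from both $v$ and $-v$. We claim that, for all $\omega$,
$$\mathrm E_v\{|\mathcal Fg_n(\omega)|^2I_\omega\}\le\delta^2\theta_nu(\omega),\qquad\theta_n=C\Big(A^{-1}+\int_{|x|>L}|\mathcal Fb(x)|^2\mathrm dx\Big)\to0.\tag{A9}$$

- For $1\le|\omega|\le4$, substitute $x=A(\omega\pm v)$ in the integral over $v$.
- For $|\omega|>4$, we have $|\omega\pm v|\ge|\omega|/4$. Hence $|\mathcal Fg_n|^2\le C\delta^2A^q(A|\omega|)^{-q-1}$.
- For $|\omega|<1$, we have $|\omega\pm v|\ge1$. Hence the gradient of $\mathcal Fg_n$ is at most $C\delta/A$, while $\mathcal Fg_n(0)=0$.

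With probability at least $1-Ct_n(L/A)^q$, which tends to one, $I_\omega=1$ at every frequency. Choose $M\to\infty$ with $M\theta_n\to0$ and $M\le\log n$, and in (P) also with $M\le1/\epsilon_n$. Then (A9) and Markov's inequality, applied conditionally on $\rho_n$, give (A6).

*The model exists.* In (E), $f\ge c_1n^{-1/4}$ on the support of $g_n$, whereas $|g_n|\le n^{-1/2+o(1)}$. Lemma A.3(i) applies, with $P(U\ne U')\le n^{-1/2+o(1)}$.

In (P), let $K=\{A/2\le|y|\le A\}$. Its probability has order $A^{-\alpha}$, so the number $z$ in Lemma A.3(ii) has order $\sqrt{\log n}$. On $K$,
$$\frac{g_n^2}{z^2f^2}\le\frac{CMA^{q+2\alpha}}{n\log n}=CM\epsilon_n^{q+2\alpha}\to0 .$$
So Lemma A.3(ii) applies, with $P(U\ne U')\le CA^{-\alpha}$. Since $t_n\le A^q$ and $\alpha>4q$, we have $t_n^\gamma P(U\ne U')\to0$ for $4<\gamma<\alpha/q$.

In both classes, $\mathrm E|\mathbf Y|^4<\infty$ and $t_n=o(\sqrt n)$. Lemma A.4 completes the proof. ■

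**Proof of Proposition 3.2:** Use the normalisation, $W_l$ and $\delta$ from the proof of Proposition 3.1(1). Put $R^2=\epsilon\log n/\log\log n$ and $k=\lceil C_0R^2\rceil$. Define $g_n$ by $\mathcal Fg_n=\delta F$, where
$$F(\omega)=\mathrm i\,\omega^{(1)}(|\omega|/R)^{2k}W_{3k}(\omega).$$
As before, $g_n$ is real, is supported in the unit ball, and has integral zero.

For a large enough constant $C_0$, (A8) gives $W_{3k}\ge1/2$ on $\{2R\le|\omega|\le3R\}$, and
$$\int|F|^2\mathrm d\nu\ge c\,16^k\mathrm e^{-9R^2/(2\sigma^2)}\ge\mathrm e^{R^2}.$$
Thus $n\lambda_n\to\infty$. By (A8) again, $\int|F|\le\exp(Ck\log k)\le n^{1/4}$ once $\epsilon$ is small. Lemma A.3(i) then applies, with $P(U\ne U')\le Cn^{-1/4}$.

On $|\omega|\le R$ we have $|F|\le|\omega|$, and so $n|\mathcal Fg_n|^2\le Cu/\log n$. Some frequency falls outside this ball with probability at most $Ct_n\mathrm e^{-R^2/(4\sigma^2)}$. This tends to zero if $t_n\le n^{c/\log\log n}$ with $c<\epsilon/(4\sigma^2)$. Hence (A6) holds, and Lemma A.4 applies. ■
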